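# Large Costs Slow Down Multi-Objective Search Heuristics for the SetCover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The evolutionary algorithms SEMO and global SEMO approximate the weighted SetCover problem with $m$ elements and $n$ sets within a factor of $\ln m+1$. The known runtime bound, $O(m^2n+mn(\log n+\log c_{\max}))$, depends on the largest cost $c_{\max}$, although the cost function is linear. We show that this dependence is real. We construct instances, with $n$ a large polynomial in $m$ and $\log c_{\max}\le m$, on which both algorithms need $m^{2-o(1)}n$ steps from a random start with probability $1-o(1)$. On these instances the known bound is tight up to a factor of $m^{o(1)}$. More generally, for every constant $0<\alpha\le1$ we give instances with $\log c_{\max}=m^{\alpha+o(1)}$ that require $mn(\log c_{\max})^{1-o(1)}$ steps. The costs are responsible for the delay: we also show that the term $m^2n$ can be replaced by $mn\log^2m$ on every instance.

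## 1 Introduction

A constrained problem can be given to a randomized search heuristic by turning the constraint into a second objective. Friedrich et al. (2010) proved that this works for the SetCover problem. When the number of uncovered elements and the cost are minimized together, SEMO and global SEMO find an $(\ln m+1)$-approximation in an expected number of
$$O(m^2n+mn(\log n+\log c_{\max}))$$
steps. We ask how far this bound can be improved.

Its proof has two phases. The population first reaches the empty selection and then imitates the greedy algorithm of Chvatal (1979). The first phase contributes the term $mn\log c_{\max}$. Similar terms appear for minimum spanning trees (Neumann and Wegener, 2006) and for more general covering problems (Qian et al., 2015).

There are reasons to suspect that this term is an artifact. The cost is a linear function, and the (1+1) EA minimizes any linear function in expected time $O(n\log n)$ (Droste et al., 2002). Reichel and Skutella (2009) obtain weight-independent bounds by replacing weights with smaller equivalent ones. Yu et al. (2012) start from the empty selection. They argue that in their related framework, which also keeps dominated solutions, a random start adds only $O(mn\log n)$ steps. The known polynomial lower bounds for global SEMO concern examples such as the complete graph (Friedrich et al., 2010, Theorem 3) and standard benchmarks (Doerr et al., 2025). We know of none for approximating SetCover that grows with the costs.

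We show that SEMO and global SEMO can need $mn(\log c_{\max})^{1-o(1)}$ steps. This holds for $\log c_{\max}=m^{\alpha+o(1)}$ with any constant $0<\alpha\le1$, and it holds even for very poor approximations. Our instances have $n=m^{90}$ sets, many of which are identical. Most are empty, and these are needed only for global SEMO. We also prove an upper bound that matches up to a factor of $m^{o(1)}$. Together, the two bounds show that a random start can be slower than a start from the empty selection by a factor of $m^{1-o(1)}$.

The delay arises because a solution that discards an expensive set has usually acquired other expensive sets first. Lengler and Zou (2021) exploit a related effect of populations for the $(\mu+1)$ EA on monotone functions.

Section 2 defines the algorithms. Section 3 gives the upper bound and Section 4 the lower bound. Section 5 concludes.

## 2 Algorithms

An instance consists of a ground set of $m\ge2$ elements and a collection of $n$ subsets that cover it. The sets have positive integer costs, the largest of which is $c_{\max}$, and OPT is the minimum cost of a cover. A search point $x\in\{0,1\}^n$ selects sets of total cost $p(x)$ and leaves $u(x)$ elements uncovered. Its *coverage* is $m-u(x)$.

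A point $y$ *weakly dominates* $x$ if $u(y)\le u(x)$ and $p(y)\le p(x)$. It *dominates* $x$ if one of these inequalities is also strict. We write $x+A$ for $x$ together with the set $A$.

ALGORITHM 1: *SEMO and global SEMO*

1. *Let the population $P$ consist of one uniformly random search point.*
2. *Repeat the following step.*
   - *Pick a member $x$ of $P$ uniformly at random.*
   - *Obtain $x'$ from $x$ by flipping one random bit (SEMO), or each bit independently with probability $1/n$ (global SEMO).*
   - *Unless a member dominates $x'$, delete all members that $x'$ weakly dominates and insert $x'$.*

Members have distinct coverages, so $|P|\le m+1$. A point that is weakly dominated by a member remains so forever.

We use the multiplicative drift theorem (Doerr et al., 2012). If a nonnegative integer process $X_t$ decreases in conditional expectation by at least $\delta X_t$ per step, it reaches $0$ in expected time at most $(1+\ln X_0)/\delta$.

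## 3 The SetCover Problem with Small Costs

We first remove the term $m^2n$. A constant fraction of an optimal cover, up to a factor $\varepsilon$, is almost as useful as the greedy choice, so there is no need to wait for one particular set. Crawford (2021) used the idea of adding a random member of an optimal solution for submodular maximization.

THEOREM 1: *From any initial search point, SEMO and global SEMO find an $(\ln m+1)$-approximate cover in an expected number of $O(mn(\log^2m+\log n+\log c_{\max}))$ steps. From $0^n$, they need $O(mn\log^2m)$ expected steps.*

PROOF: A given member undergoes a given one-bit flip with probability at least $\eta=1/(en(m+1))$. Multiplicative drift on the smallest cost in $P$ shows that $0^n$ is reached in expected time $O(mn\log(nc_{\max}))$, as in Friedrich et al. (2010).

Let $H_i$ be the $i$th harmonic number and $\varepsilon=1/(6H_m)$. Let $u$ be the smallest value of $u(x)$ among members with
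$$p(x)\le(1+\varepsilon)(H_m-H_{u(x)})\,\mathrm{OPT}.$$
This value never increases. Suppose $u>0$ and take a member $x$ that attains it. Assign each of its uncovered elements to a set of an optimal cover that contains the element.

Call a set with $a>0$ assigned elements *good* if it costs at most $(1+\varepsilon)a\,\mathrm{OPT}/u$. The other sets receive at most $u/(1+\varepsilon)$ elements in total. Since $H_u-H_{u-a}\ge a/u$, adding a good set to $x$ decreases $u$ by at least $a$. The drift is therefore at least $\eta\varepsilon u/(1+\varepsilon)$, and $u=0$ is reached in expected time $O(mn\log^2m)$. Finally, $(1+\varepsilon)H_m=H_m+1/6\le\ln m+1$. □

## 4 The SetCover Problem with Large Costs

We now show that the remaining dependence on $c_{\max}$ is necessary.

THEOREM 2: *Let $\mu\ge1$ be a constant. For every sufficiently large $N$ there is an instance with*
$$m=N^{\mu+o(1)},\qquad n=m^{90},\qquad \log c_{\max}=N^{1+o(1)},\qquad \log c_{\max}\le m$$
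*on which the following holds for SEMO and for global SEMO, started uniformly at random. With probability $1-o(1)$, every search point created in the first $mnN^{1-o(1)}$ steps costs more than $2^N\,\mathrm{OPT}$.*

The instance contains expensive sets, called *guards*, in $N$ stages of decreasing cost. A guard covers the elements that make guards two or more stages later useful. The population therefore passes through the stages one by one, provided that no member loses all its guards.

There are two difficulties. First, a cheap cover makes every guard redundant, so we must prove that guards nevertheless survive (Lemmas 6–8). Second, a large population usually removes guards faster. We must produce many members that cannot remove any (Lemma 9).

With logarithms to base 2, let
$$d=\lceil\log^2N\rceil,\quad r=8d^2,\quad L=r^5,\quad B=2L^2,\quad k=2^{\lceil(\log\log N)^3\rceil},\quad D=k^6.$$
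Then $r^{O(\log r)}=k^{o(1)}$ and $k=N^{o(1)}$. Put $\delta_a=a$ for $a\le L$ and $\delta_a=0$ for $L<a\le k$. For every multiple $s$ of $D$ with $D\le s\le N-D$, the stages $s,s+1,s+2$ form a *special triple*.

The ground set is the disjoint union of the following parts, where $1\le i\le N$, $1\le a\le k$ and $1\le b\le r$.

- Parts $E_{i,a,b}$ of size $B+\delta_a$. Their union is $E$, and $E_{\ge i}$ is the union of those with first index at least $i$. Put $\lambda=\max\{|E|,\lceil N^\mu\rceil\}$.
- Parts $F,F',F''$ of sizes $\lambda,\lambda,2\lambda$.
- Parts $K_b$ of size $6\lambda$.
- Parts $G_{0,a}$ and $G_{1,a}$ of size $6\lambda(r+1)$. Their union is $G$.

Thus $m=\Theta(kr\lambda)=N^{\mu+o(1)}$. Let $\beta=5\lambda B$ and $\Gamma_i=(2k)^{N-i}2^N(r+1)\beta$. There are the following types of sets.

| Type | Elements | Cost | Copies |
|---|---|---|---|
| Guard $A_{i,a}$ of stage $i$ | $E_{i,a,b}$ for all $b$; $E_{\ge i+2}$; and $G_{i\bmod 2,a}$ if $i$ is special, $F$ otherwise | $\Gamma_i+5\lambda\delta_a$ | $m^{40}$ if $i=1$, else $m^{10}$ |
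| $Q_b$ | $K_b$; $E_{i,a,b}$ for all $i,a$ | $\beta$ | $1$ |
| $U$ | $G\cup F\cup F'$ | $\lambda$ | $m^{30}$ |
| $Z_t$, $1\le t\le\lambda$ | $F''$; the first $t$ elements of $F$ | $\lambda+t$ | $m^{10}$ |
| $W$ | all elements | $\Gamma_0$ | $\lceil k^{2/3}\rceil m^{40}$ |

To break ties, we add $2^{-1},\dots,2^{-T}$ to the costs of the $T=Nk+r+2$ types other than the $Z_t$. The table contains at most $m^{41}$ sets. We add empty sets of cost $2^{-T-1}/n$ until $n=m^{90}$.

Multiplying all costs by $2^{T+1}n$ makes them integers with $\log c_{\max}=\Theta(Nk)$, which is at most $m$. We keep the unscaled costs in the analysis. The sets $Q_1,\dots,Q_r,U,Z_1$ form a cover, so $\mathrm{OPT}<(r+1)\beta$. Hence every point containing a guard or $W$ costs more than $2^N\,\mathrm{OPT}$.

We treat both algorithms at once. Global SEMO flips the bits of two nonempty sets in one of its first $nm^2$ steps with probability at most $nm^2(m^{41}/n)^2=o(1)$. We may therefore treat such steps as idle. The empty sets only decide between otherwise equal points, so we ignore them.

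We let steps occur in continuous time, at a rate chosen so that each member flips the bit of each nonempty set at rate 1. This rate is $n'|P|$ for a fixed $n'\ge n$. Our aim is a lower bound on $\int|P|\,dt$.

Additions of $U$, $W$ or a guard of stage 1 are *fast* events. Additions of a $Z_t$ or another guard are *medium* events. Removals of sets and additions of a $Q_b$ are *slow* events. The population is *closed* if every point obtainable by a fast or medium event is weakly dominated by a member. It is *semi-closed* if this holds for fast events.

In a semi-closed population, an offspring of $x$ is rejected if $x$ or $x+U$ dominates it. Using $|E|\le|F'|$, we obtain the following rule.

**(R)** A set $Z_t$ is successfully added only to a point that covers $G$ and contains no $Z$. A guard of stage $i\ge2$ is successfully added only to a point that contains $U$ and no guard of stage at most $i-2$.

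Adding a second copy of a type is always rejected. Among points without repeated types and with at most one $Z$, the cost determines the types.

LEMMA 1: *With probability $1-o(1)$, the following hold.*

*(a) The first point $x_0$ without $W$ consists of more than $r$ guards of stage 1, all of different types, and nothing else.*

*(b) From then on, until the population has been closed for a total time of $m^2$, slow events occur only in closed populations and medium events only in semi-closed ones.*

PROOF: Until $x_0$ appears, the population is a single cover. Additions are rejected, and the initial sets are removed in uniformly random order. By Chernoff bounds, the initial point contains a fraction $1/2+o(1)$ of the copies of $W$ and of each guard of stage 1.

Read the removal order backward. Each of the first $k^{2/5}$ sets is a copy of $W$ with conditional probability $(1+o(1))k^{-1/3}$. So $x_0$ has more than $r$ and at most $k^{2/5}$ sets with probability $1-o(1)$. These are guards of stage 1 of different types with probability $1-O(k^{-1/5})$.

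For (b), suppose no violation has occurred so far. Among the points obtainable by a fast or medium event that are not weakly dominated, take the cheapest. Until the next slow event, no cheaper new point can be accepted. Its parent therefore stays in $P$, it is created at rate at least $m^{10}$, and it then stays in $P$. After at most $m+1$ such insertions the population is closed. This takes expected time $O(m^{-9})$. Likewise, fast events make the population semi-closed in expected time $O(m^{-29})$.

Slow events have total rate at most $m^2$, and medium events at most $m^{12}$. The probability of a violation is thus
$$O(m^4\cdot m^{-9}\cdot m^2)+O(m^{14}\cdot m^{-29}\cdot m^{12})=o(1).\qquad\square$$

From now on we observe only closed populations and count only the time spent in them. Each slow event has rate 1 and is followed at once by additions that close the population. At most one member contains $W$. It dominates no point without $W$, so we do not count it as a member.

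Consider a point whose earliest guard belongs to stage $i$. We use the following terms.

- Its *stage* is $i$. Its $j\ge1$ guards of stage $i$ are *leading*, and its *class* is $(i,j)$.
- Its *reserve* $\ell$ is its number of guards of stage $i+1$. Class and reserve together form its *position*.
- Its *size* is its total number of guards. It is *light* if its size is at most $r$.
- Its *level* $v$ is its number of sets $Q_b$.
- It is *complete* if it contains $U$ and some $Z$. It is *low* if it does not cover $G$.

We order the classes as $(1,k),\dots,(1,1),(2,k),\dots$ and write $\gamma^+$ for the successor of $\gamma$. Positions are ordered by class and then by decreasing reserve. A point at a later position is cheaper by at least $\Gamma_N/10$. Indeed, $k\sum_{i'>i}\Gamma_{i'}<0.6\,\Gamma_i$, and all cost terms other than the $\Gamma_i$ sum to less than $\Gamma_N/4$.

The *frontier* is the stage of the cheapest member. It never decreases. By (R), no guard in the population is more than one stage beyond it.

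Let $\sigma<B$ be the sum of $\delta_a$ over the guards of a point in stages $i$ and $i+1$. A point in the frontier stage has cost
$$j\Gamma_i+\ell\Gamma_{i+1}+5\lambda(Bv+\sigma)+z,\qquad 0\le z<3\lambda+1. \tag{1}$$
The number of elements of $E$ covered by a point of any stage is
$$v|E|/r+(r-v)\bigl((j+\ell)B+\sigma+|E_{\ge i+2}|/r\bigr). \tag{2}$$
Since $|E\cup F\cup F'\cup F''|\le5\lambda$, we also have:

**(C)** A point that covers $G$ has larger coverage than every low point and every point of smaller level.

We stop the run when the frontier reaches $N-1$ or the time reaches $m^2$. We also stop it at the first of the following *failures*.

- (F1) A conclusion of Lemma 1 fails, or $W$ is removed again after $x_0$ has been created.
- (F2) The population contains two guards more than $D/2$ stages apart.
- (F3) In some class, members of size at most $r+1$ have undergone more than $r^3/4$ slow events in total.
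- (F4) A point of size at most $r/2$ is accepted.

All statements below concern the run before it is stopped. In particular, waiting times end when it stops.

Let $\mathrm{best}(\pi)$ be the member of largest coverage among those at position $\pi$ or later. Let $\omega(\gamma)$ be the level of $\mathrm{best}(\gamma,k)$, or $-1$ if that member does not exist.

LEMMA 2: *Closed populations have the following properties.*

*(a) The member $\mathrm{best}(\gamma,h)$ is complete. Its level is the largest one at position $(\gamma,h)$ or later, and never decreases. Suppose that this level is below $r$, and that $h=k$ or the member has class $\gamma$. Then its position is exactly $(\gamma,h)$.*

*(b) A low point that costs at least $\lambda+1$ more than the cheapest member is dominated. Low members have the position and level of the cheapest member.*

*(c) All members of level $r$ have the same position. If a member of class $\gamma$ and level $v$ has $v=r$ or $\ell\le k-2$, then $\omega(\gamma^+)<v$.*

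*(d) Suppose a member has class $\gamma$, level $v<r$ and reserve at most $h\le k-2$. If no member of class $\gamma$ and level $r$ has reserve at most $h$, then some complete member has position $(\gamma,h)$ and level in $[v,r-1]$.*

*(e) Suppose the cheapest member is light and has position $(\gamma,h)$. If no member of level $r$ has this position, then at least $L-r$ members have class $\gamma$ and level below $r$.*

*(f) A member that covers $G$ without $U$ contains, for some special triple $s,s+1,s+2$ and every $a$, the guard $A_{s+1,a}$ and one of $A_{s,a},A_{s+2,a}$. A member with $j,\ell<k$ that is not low covers $F$, and still covers $G$ after losing a leading guard.*

PROOF: (a) Adding $U$ or $Z_1$ preserves the position and enlarges the coverage if $U$ or all $Z$, respectively, are missing. By closedness, $\mathrm{best}(\gamma,h)$ is complete. Its coverage never decreases, and it is at least that of $x+U$ for every member $x$ at position $(\gamma,h)$ or later. The claims on the level follow from (C).

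Let $\gamma=(i,j)$ and suppose the level is below $r$. If the member had class $\gamma$ and reserve below $h$, we could add a guard of stage $i+1$. If $h=k$ and its class were later, we could add one of stage $i$. Either addition enlarges the coverage without moving before $(\gamma,h)$, contradicting closedness.

(b) For the cheapest member $x$, some member weakly dominates $x+U$. Now apply (C) and (1).

(c) If $\pi$ is the latest position of a member of level $r$, then $\mathrm{best}(\pi)$ is a cover. It dominates all points at earlier positions, which proves the claims for level $r$.

Now let $v<r$ and $\ell\le k-2$, and suppose $\omega(\gamma^+)\ge v$. The member $\mathrm{best}(\gamma^+,k)$ is cheaper than the given one. If its level exceeds $v$, it covers more by (C). Otherwise it is complete and has position $(\gamma^+,k)$, so it covers more by (2) and $\sigma<B$. In both cases it dominates the given member, which is impossible.

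(d) The member $\mathrm{best}(\gamma,h)$ has level at least $v$, and so it has class $\gamma$ by (c). Its level is below $r$ by assumption, and (a) gives its position.

(e) Let $y=\mathrm{best}(\gamma,h)$ have level $v<r$ and stage $i$. It lacks $A_{i+1,a}$ for at least $L-r$ values $a\le L$. For each of them, some member $y_a$ weakly dominates $y+A_{i+1,a}$. As $y_a$ covers more than $y$, its position is $(\gamma,h+1)$. By (C) and (1), it has level $v$ and $\sigma(y_a)\le\sigma(y)+a$. Equality follows from (2). Hence the $y_a$ are distinct.

(f) By (F2), all special guards in the population belong to one triple. This gives the first claim. If such a member has $j,\ell<k$, its stage is neither $s$ nor $s+1$. Its leading guards are then not special, so they cover $F$ and no part of $G$. For members containing $U$, the second claim is immediate. □

A member *advances* when it removes a leading guard. An advance of a light member is a *transmission* from its class into the class of its offspring.

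The *record* $\rho(\gamma)$ is the smallest size of an accepted offspring of class $\gamma$ produced by a slow event so far, counting $x_0$. It is $\infty$ if there is none. If $\rho(\gamma)\le r$, members of class $\gamma$ and size $\rho(\gamma)$ are *critical*. A *record step* in $\gamma$ is an event in a light member of class $\gamma$ that lowers $\rho(\gamma)$.

LEMMA 3: *(a) Suppose a member of level $v$ that is complete or has $j,\ell<k$ advances into class $\gamma$. Then $\omega(\gamma)\ge v$ from then on. Consequently, no earlier class ever again contains a member of level at most $v$ with $\ell\le k-2$, or any member if $v=r$.*

*(b) Light members of class $\gamma$ have size at least $\rho(\gamma)$, and at most $r^3$ of them are critical.*

PROOF: (a) If the parent is not low, the offspring covers $G$ by Lemma 2(f), and (C) applies. If the parent is low, the offspring is cheaper than all members by Lemma 2(b), so additions cannot displace it. The consequences follow from Lemma 2(a) and (c).

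(b) A light member $x$ arises by fast and medium additions from an accepted offspring $y$ of a slow event. Both have the same level $v$. Either $y$ covers $G$, or by Lemma 2(b) and (1) the cheapest point after that event has the class and level of $y$. In both cases $\omega$ is at least $v$ on the class of $y$. By Lemma 2(c), this class is that of $x$, which proves the first claim.

If $x$ is critical, no guard was added to $y$. By (R), at most three critical members then stem from $y$: the point itself, one with $U$ and no $Z$, and a complete one. The parent of $y$ had size at most $r+1$. By (F3), it belonged to class $\gamma$ in at most $r^3/4$ events. By (a), it came from an earlier class at most once per level. Finally, $3(r^3/4+r+1)\le r^3$. □

Thus only critical members make record steps, and each class makes at most one transmission per level. If the cheapest member is light, the critical members of its class are exactly those that share its position.

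Next we show that every class the population reaches soon leads to a cover in that class or a later one.

LEMMA 4: *If $\omega(\gamma)\ge0$, the expected time until $\omega(\gamma)=r$ is at most $\tau=3rk^{-1/3}$.*

PROOF: Let $\omega(\gamma)=v<r$, and let $\pi=(\gamma',h)$ be the latest position of a member of level $v$. By Lemma 2(a), every class from $\gamma$ to $\gamma'$ contains a complete member of level $v$. So does every position $(\gamma',h')$ with $h\le h'\le k$.

If either family has at least $k^{1/3}$ members, additions of a $Q_b$ raise $\omega(\gamma)$ at rate at least $k^{1/3}$. Otherwise $\pi$ is one of at most $k^{2/3}$ positions, all with $h\ge k/2$. Then $\mathrm{best}(\pi)$ loses a reserve guard at rate at least $k/2$, which moves $\pi$ forward permanently. Each level therefore takes expected time at most $k^{-1/3}+2k^{2/3}/k$. □

LEMMA 5: *The run is stopped by (F1), (F2) or (F3) with probability $o(1)$.*

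PROOF: The point containing $W$ disappears for good once another cover exists. By Lemma 4, it removes $W$ before then with probability at most $\tau$. Together with Lemma 1, this settles (F1).

For (F3), fix a class and a level. A slow event in a member of size at most $r+1$ is an advance with probability at least $1/(2r+3)$. After an advance, no such member returns. So more than $d(2r+3)$ such events occur with probability at most $e^{-d}$. A union bound suffices because $(r+1)d(2r+3)\le r^3/4$.

For (F2), consider members of one class that cover $F$ or contain no $Z$. Their coverage is determined by $v,\ell,\sigma$, the number of covered parts of $G$, and which of $F,F',F''$ they cover. Hence
$$\text{each class has at most }k^3\text{ members that cover }F\text{ or contain no }Z. \tag{3}$$
Let the frontier be $i$, where $i+1$ is not special. A member that can advance into stage $i+1$ contains a guard of that stage, so it covers $F$. It has class $(i,1)$ or reserve $0$. By Lemma 2(c), such members occupy at most $r+2$ classes. The frontier thus moves at rate at most $k^4$. It follows that it passes more than $k^5$ stages in a given unit of time with probability $e^{-\Omega(k^4)}$.

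By Lemma 4 and repeated use of Markov's inequality, $\omega(\gamma)$ takes more than one unit of time to grow from a nonnegative value to $r$ with probability $2^{-\Omega(1/\tau)}$. Take a union bound over $m^2$ units of time and $Nk$ classes. With probability $1-o(1)$, all members stay within $O(k^5)$ stages of the frontier, which excludes (F2). □

To exclude (F4), we show that records fall only a little within a class and are rarely passed through many classes.

LEMMA 6: *Suppose $\rho(\gamma)<r$. With probability at least $1/7$, there will be at most one further record step in $\gamma$ and no further transmission from $\gamma$ at level $r$.*

PROOF: If the cheapest member has level below $r$, no member of level $r$ is low. Light members of level $r$ then contain $U$, so there are at most two of them. We distinguish three cases.

*Case 1: the cheapest member has a class later than $\gamma$.* Class $\gamma$ disappears when $\omega(\gamma^+)=r$. Until then, record steps in $\gamma$ and transmissions from $\gamma$ at level $r$ have total rate $O(r^4)$. By Lemma 4, one of them occurs with probability $O(r^4\tau)=o(1)$.

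*Case 2: the cheapest member has class $\gamma$, and no member of level $r$ shares its position.* By Lemma 2(e), an advance below level $r$ leads to Case 1 at rate at least $L-r$. Call a slow event *bad* if it occurs in a critical member of $\gamma$ or in a light member of level $r$. Bad events include all record steps in $\gamma$ and all transmissions at level $r$. Without a bad event, Case 2 persists until Case 1 is reached. Bad events have total rate $O(r^4)$, so one of them comes first with probability $O(r^4/L)=o(1)$.

*Case 3: the cheapest member has class $\gamma$ and shares its position with a member of level $r$.* A cover has this position, so all members have it.

If the cheapest member has level $r$, then so do all members, by (1). The next removal of a guard or a $Q_b$ removes a $Q_b$ with probability at least $1/2$. Its offspring becomes the cheapest member.

Once the cheapest member has level below $r$, this remains so until a guard is removed. All members have the same size, and at most two have level $r$. So the next guard is removed below level $r$ with probability at least $1/3$. This event is an advance leading to Case 1 or a record step leading to Case 2.

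The overall probability is at least $1/6-o(1)$. □

LEMMA 7: *Suppose a transmission into $\gamma$ at a level below $r$ has just occurred. The probability of any later transmission from $\gamma$ is at most $r^{-2}$.*

PROOF: We have $\gamma=(i,j)$ with $j<r$. Moreover $0\le\omega(\gamma)<r$, since the parent was not dominated. Let $h$ be the minimum of $k-1$ and all reserves that members of class $\gamma$ and level $r$ have had. Initially $h=k-1$. We first show that $h$ is likely to stay at least $\sqrt k$. Put $R=r^{14}$ and $q=\lceil3\log r\rceil$. There are three ways for $h$ to fall.

First, a member of level $r$ may advance into $\gamma$ and give an offspring of reserve at most $k-2$. This parent has at most $r$ leading guards and reserve below $k$. It is not low, since its class is earlier than that of the cheapest member. By Lemma 2(f) it covers $G$ and $F$, so there are at most four such members. By Lemma 4, this event has probability at most $4r\tau$.

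Second, a member of class $\gamma$, level $r-1$ and reserve at most $k-2$ may add its missing $Q_b$. The offspring of a low parent is rejected by Lemma 2(b). Call the other possible parents *candidates*. Each candidate advances at rate at least 1, and after such an advance there are no more candidates. So candidates add $Q_b$ more than $q$ times with probability at most $2^{-q}\le r^{-3}$.

In each such addition the parent is a uniformly random candidate. Suppose $h\ge\sqrt k$. By Lemma 2(f) and (2), at most $4B(h/R+1)\le8Bh/R$ candidates have reserve at most $h/R$. If there is one, Lemma 2(d) gives at least $h/2$ candidates in all. Hence the addition reduces $h$ by a factor larger than $R$ with probability at most $16B/R$.

Third, a member of class $\gamma$ and level $r$ may remove a reserve guard. All these members have the same reserve $\ell$. Each removes a reserve guard at rate $\ell$ and advances at rate at least 1. For $\ell<k$, an advance eliminates class $\gamma$. So a run of such removals takes a value $h\ge\sqrt k$ below $h/R$ with probability at most
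$$\prod_{\ell=\lceil h/R\rceil}^{h}\frac{\ell}{\ell+1}\le\frac2R.$$

With at most $q$ additions there are at most $q+1$ runs. Hence, with probability $1-O(r^{-3})$, we always have
$$h\ge(k-1)R^{-2q-1}\ge\sqrt k.$$

While $h\ge\sqrt k$, no member of class $\gamma$ and level $r$ is light. Fix $v<r$. At most $2B(r+1)$ light members of class $\gamma$ and level $v$ contain $U$. The others are low and hence critical. So there are at most $k^{o(1)}$ of them in total.

Whenever one of them exists, Lemma 2(d) gives at least $\sqrt k-r-1$ complete members of class $\gamma$ and level at least $v$ that are not light. All members of $\gamma$ advance at the same rate. An advance of one of these complete members eliminates the light members of level $v$ for good. So level $v$ transmits while $h\ge\sqrt k$ with probability at most $k^{-1/2+o(1)}$. Summing over $v$ completes the proof. □

LEMMA 8: *The run is stopped by (F4) with probability $o(1)$.*

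PROOF: After a record step in $\gamma$ we have $\rho(\gamma)<r$. By Lemma 6, some class has more than $d$ record steps with probability at most $Nk(6/7)^{\lfloor d/2\rfloor}=o(1)$.

A *chain* is a sequence of transmissions in time order, each leaving the class that the previous one entered. Give a transmission weight $20r$ if it occurs at level $r$, and weight 1 otherwise. The transmissions from one class have total weight at most $21r$.

Consider a transmission into $\gamma$ at level $r$. Its offspring covers $G$ or is cheaper than all members. By (C) and Lemma 2(c) it is accepted, so $\rho(\gamma)<r$. By Lemma 6, the later transmissions from $\gamma$ have expected weight at most
$$\tfrac67\cdot20r+r\le0.91\cdot20r.$$
After a transmission at a lower level, Lemma 7 bounds this expectation by $21/r\le0.91$. By induction, the expected number of chains of length $d$ is at most $21rNk\cdot0.91^{d-1}=o(1)$.

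Suppose (F4) occurs. An event that sets a record $w<r$ removes a guard from a light parent, so it is a record step or a transmission. At that time the record of the parent's class is at most $w+1$. Pass to the event that set this record, and repeat until a record of at least $r$ is reached.

This yields at least $r/2=4d^2$ events, and the transmissions among them form a chain. If the chain is shorter than $d$ and no class has more than $d$ record steps, there are fewer than $d+d^2$ events. So one of the two unlikely outcomes above has occurred. □

It remains to show that the population is often large.

LEMMA 9: *Suppose the frontier has just reached the first stage $s$ of a special triple. With probability at least $k^{-121}$, before the frontier reaches $s+2$, the run stops or $|P|\ge\lambda$ holds for a period of length $k^{-20}$.*

PROOF: Call a member *partial* if it covers $G$, contains a $Z$ and does not cover $F$. A partial member lacks $U$, and all its guards are special.

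We prescribe at most six slow events and forbid all other slow events in members that are not partial. We always begin when the cheapest member has just entered a new class. At that time there is at most one low member, and each prescribed event creates at most one more. We will see that partial members create none.

By (F2) and (3), at most $O(k^{10})$ members are not partial. Each has at most $k^8$ slow events, so their total rate is at most $k^{20}$. Each prescribed event therefore comes next among them with probability at least $k^{-20}$.

Assume first that stage $i\in\{s,s+1\}$ has just been entered by a point of level $v<r$. This point has reserve 0, and all members of stage $i$ have level $v$. We prescribe the following.

1. The cheapest member removes a guard. From then on, the smallest cost is below $(k-1)\Gamma_i+\Gamma_N/4$.
2. The member $\mathrm{best}((i,k),k)$ adds a $Q_b$. By Lemma 2(a), it is complete and contains all $2k$ guards of stages $i$ and $i+1$.
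3. The resulting point removes its $Z$.
4. The resulting point removes $U$, giving a point $y$.
5. For time $k^{-20}$, only partial members undergo slow events. This has probability at least $1/e$.

By (R), no partial member contains a guard of stage $i+1$ before event 4. By Lemma 2(f), partial members without such guards exist only if $i=s+1$, and they contain all guards of stage $s$. Their offspring lie in stage $s$ and cannot affect members of stage $i$. The points created in events 2–4 are accepted, since they cover $G$ and all cheaper members have level $v$.

Every partial member that contains a guard of stage $i+1$ descends from $y$ and has exactly its guards. Removing one of them uncovers a part of $G$. The resulting low point is rejected, by event 1 and Lemma 2(b). Thus, throughout period 5, all members of stage $i$ and level above $v$ have exactly the guards of $y$.

For each $t$, some member weakly dominates $y+Z_t$. By (C) and (1), it has level $v+1$ and the guards of $y$. It cannot contain both $U$ and a $Z$, which together cost at least $2\lambda+1$. The set $U$ alone covers only $2\lambda$ further elements, whereas $Z_t$ covers $2\lambda+t$. So the member contains some $Z_{t'}$ and not $U$. Coverage gives $t'\ge t$ and cost gives $t'\le t$. These $\lambda$ members are therefore distinct.

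It remains to treat the case that stage $s$ is entered at level $r$. Then all earlier stages disappear. The class of the cheapest member moves through stage $s$ one class at a time, and we wait until it first becomes $(s,1)$. We prescribe that the cheapest member removes a $Q_b$ if it has level $r$, and that the cheapest member then advances. Partial members have class $(s,k)$ and cannot interfere. This leads to the first case with $i=s+1$.

The total probability is at least $k^{-120}/e$. □

We can now prove the lower bound.

PROOF OF THEOREM 2: By Lemmas 5 and 8, the run ends without a failure with probability $1-o(1)$. If it ends at time $m^2$, then $\int|P|\,dt\ge m^2\ge\lambda N$. Otherwise the frontier passes at least $N/(2D)$ special triples.

Each triple succeeds in the sense of Lemma 9 with probability at least $k^{-121}$, whatever the past. Count triples that are never reached as successes. By Chernoff bounds, at least $Nk^{-O(1)}$ triples succeed with probability $1-o(1)$. In both cases,
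$$\int|P|\,dt\ \ge\ \lambda Nk^{-O(1)}=mN^{1-o(1)}.$$

The number of steps is a Poisson process of rate 1 evaluated at $n'\int|P|\,dt$, where we may also include the time in which the population was not closed. It is therefore at least $mnN^{1-o(1)}$ with probability $1-o(1)$. Every point created before the run ends contains $W$ or a guard, so it costs more than $2^N\,\mathrm{OPT}$. □

For $\mu=1$, Theorem 2 gives $m^{2-o(1)}n$ steps on instances for which the bound of Friedrich et al. (2010) is $O(m^2n)$. On the same instances, $O(mn\log^2m)$ expected steps suffice from $0^n$. For every constant $\mu\ge1$, Theorems 1 and 2 agree up to a factor of $m^{o(1)}$. The lower bound also applies to the time needed to reach $0^n$.

## 5 Conclusions

We have shown that the time SEMO and global SEMO need to approximate SetCover from a random start depends on the size of the costs. When $n$ is a suitable large polynomial in $m$ and $\log c_{\max}=m^{\alpha+o(1)}$ for a constant $0<\alpha\le1$, the worst-case expected time is $mn(\log c_{\max})^{1+o(1)}$. This gives a concrete reason to start these algorithms from the empty selection, where the dependence disappears.

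Our construction relies on many copies of the same sets. It remains open whether a comparable delay occurs for $n=O(m)$ or for the weighted VertexCover problem, and whether the time keeps growing once $\log c_{\max}$ is much larger than $m$.
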